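# A Short Proof of the Error Bound for a Tractable Sequencing POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit a partially observable Markov decision problem (POMDP) for which Rusmevichientong and Van Roy showed that dynamic programming on a low-dimensional grid produces a near-optimal policy. We give a short, self-contained proof of their error bounds, for the same grid and the same policy. The proof rests on the fact that two points within one grid spacing of each other remain so after rounding, and it uses no regularity of the true value function. It also reduces the bound on the policy's loss by a factor of $(1+\beta)/(1-\beta)$, where $\beta$ is the discount factor. The resulting power of $1-\beta$ is best possible.

## 1 Introduction

In a problem drawn from targeted advertising, a seller shows products to a customer one at a time until she buys. The seller does not know her profile, but learns about it from each refusal. Rusmevichientong and Van Roy [8] modeled this as a POMDP and identified a class of instances in which beliefs are described by $K$ parameters. They bounded the error of dynamic programming on a grid in the parameter space, and concluded that $O\left((\frac1\epsilon\ln\frac1\epsilon)^K\right)$ grid points suffice for an $\epsilon$-optimal policy.

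Their proof, the only one we know of, follows a standard route in the analysis of discretization [2]. A covariance formula for derivatives first shows that purchase probabilities are Lipschitz continuous. Three stages follow. The true value functions are shown to be Lipschitz, this property is used to bound the error of the grid values, and that error is converted into a bound for the greedy policy in the manner of [9]. The last two stages use contraction estimates for three operators on a sequence of nested boxes. The proofs of the covariance formula and of the first stage are deferred in [8] to a longer version.

We will replace this argument by one elementary lemma and two one-line recursions. The key is to examine the computed values rather than the true ones. Both the belief update and the rounding keep neighboring states neighbors, so the computed values nearly satisfy the exact dynamic programming equation. A single comparison then bounds the value error and the policy's loss together.

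The general ideas involved are known. The final comparison is a finite-horizon form of the Bellman residual argument of Williams and Baird [10]. Grüne [6] estimates discretization residuals through the regularity of the approximate solution, and Crandall and Lions [4] use the fact that monotone, translation-invariant schemes preserve Lipschitz bounds. Our lemma contains a version of the inequality between total variation and Hilbert's projective metric, due to Atar and Zeitouni [1] and sharpened by Cohen and Fausti [3]. Our contribution is the observation about rounding in this model and the short proof that results. No estimate from these papers or from [8] is assumed.

Section 2 recalls the model, and Section 3 states and proves the error bounds. Section 4, which is not needed for the proof, examines their dependence on the discount factor and the error tolerance. Section 5 concludes.

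## 2 Problem Formulation

We use the model of [8]. A customer has a hidden profile $x$ in a finite set $\mathcal S$, drawn from a positive prior $\phi_0$. In each period she is offered a product $u$ from a finite set $\mathcal U$. Given her profile, she refuses it with probability $q_u(x)$, independently of the past. A purchase of $u$ in period $t$ ends the process and is worth $\beta^{t-1}R_u$, where $0<\beta<1$ and $0\le R_u\le R_{\max}$. The seller maximizes the expected reward.

**Assumption 1** *There are functions $f_1,\dots,f_K:\mathcal S\to(0,1]$ and vectors $\zeta_u\in\Re_+^K$ such that*
$$q_u(x)=\prod_{l=1}^K f_l(x)^{\zeta_{u,l}},\qquad\forall x\in\mathcal S,\ u\in\mathcal U.$$

The vectors $\ln f_l$ are also assumed to be linearly independent in [8], but we will not need this. By Bayes' rule, every posterior has the form
$$g(x,\gamma)=\frac{\phi_0(x)\prod_l f_l(x)^{\gamma_l}}{\sum_{z\in\mathcal S}\phi_0(z)\prod_l f_l(z)^{\gamma_l}},\qquad\gamma\in\Re_+^K.$$
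We therefore take $\gamma$ as the state, with $\gamma=0$ representing the prior. In state $\gamma$, product $u$ is refused with probability
$$H_u(\gamma)=\sum_{x\in\mathcal S}q_u(x)g(x,\gamma),$$
and a refusal moves the state to $\gamma+\zeta_u$.

For a function $F$ on $\mathcal S$, write $\operatorname{osc}F=\max F-\min F$. The bounds involve the same two constants as in [8]:
$$M=K\cdot\max_u\operatorname{osc}q_u\cdot\max_l\operatorname{osc}\ln f_l,\qquad\zeta^*=\max_{u,l}\zeta_{u,l}.$$

## 3 The Grid Method and Its Analysis

The argument runs as follows. Section 3.1 reduces the problem to a finite horizon, and Section 3.2 bounds the sensitivity of one dynamic programming step. Section 3.3 describes the method of [8], states the main theorem, and counts grid points. The theorem is proved in Section 3.4. Throughout, the norm $\|\cdot\|_\infty$ of a function is taken over all of $\Re_+^K$.

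### 3.1 Dynamic Programming

Let $\mathcal B$ be the set of functions from $\Re_+^K$ to $[0,R_{\max}]$. For $J\in\mathcal B$, put
$$(T_uJ)(\gamma)=R_u\bigl(1-H_u(\gamma)\bigr)+\beta J(\gamma+\zeta_u)H_u(\gamma),\qquad TJ=\max_{u\in\mathcal U}T_uJ.$$
For a decision rule $\mu:\Re_+^K\to\mathcal U$, put $(T_\mu J)(\gamma)=(T_{\mu(\gamma)}J)(\gamma)$. These operators map $\mathcal B$ into itself, because $(T_uJ)(\gamma)$ is a weighted average of two numbers in $[0,R_{\max}]$.

The optimal $t$-period value is given by $J_0=0$ and $J_t=TJ_{t-1}$. Let $J^*$ be the optimal infinite-horizon value. There is at most one sale, and a sale after period $t$ is worth at most $\beta^tR_{\max}$, so
$$0\le J^*-J_t\le\beta^tR_{\max}.\tag{1}$$
For $0<\epsilon<R_{\max}$, the right side is at most $\epsilon$ once $t$ reaches
$$n(\epsilon)=\left\lceil\frac{\ln(R_{\max}/\epsilon)}{\ln(1/\beta)}\right\rceil.$$

### 3.2 One-Step Lipschitz Condition

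The functions $f_l$ enter the analysis only through the following estimate.

**Lemma 1** *For all $J,J'\in\mathcal B$, $\gamma,\gamma'\in\Re_+^K$, and $u\in\mathcal U$,*
$$\bigl|(T_uJ)(\gamma)-(T_uJ')(\gamma')\bigr|\le R_{\max}M\|\gamma-\gamma'\|_\infty+\beta\bigl|J(\gamma+\zeta_u)-J'(\gamma'+\zeta_u)\bigr|.$$

*Proof:* Let $a=K\|\gamma-\gamma'\|_\infty\max_l\operatorname{osc}\ln f_l$. As a function of $x$, the logarithm of $g(x,\gamma')/g(x,\gamma)$ equals $\sum_l(\gamma_l'-\gamma_l)\ln f_l(x)$ plus a constant, so its oscillation is at most $a$. It is nonnegative somewhere, since both distributions sum to one. Hence $g(x,\gamma')\ge e^{-a}g(x,\gamma)\ge(1-a)g(x,\gamma)$ for all $x$, and
$$H_u(\gamma)-H_u(\gamma')=\sum_x\bigl(q_u(x)-\min q_u\bigr)\bigl(g(x,\gamma)-g(x,\gamma')\bigr)\le a\operatorname{osc}q_u\le M\|\gamma-\gamma'\|_\infty.$$
By symmetry, this also bounds the absolute value. With $v=J(\gamma+\zeta_u)$ and $v'=J'(\gamma'+\zeta_u)$, we have
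$$(T_uJ)(\gamma)-(T_uJ')(\gamma')=\bigl(H_u(\gamma)-H_u(\gamma')\bigr)(\beta v-R_u)+\beta H_u(\gamma')(v-v').$$
The lemma follows because $|\beta v-R_u|\le R_{\max}$ and $0\le H_u\le1$. ∎

### 3.3 Approximate Value Function

Fix a spacing $h>0$, and let $\hat\gamma=h\lfloor\gamma/h\rfloor$ be the point obtained by rounding each coordinate of $\gamma$ down to the grid. The method of [8] computes the approximate values
$$\tilde J_0=0,\qquad\tilde J_t(\gamma)=(T\tilde J_{t-1})(\hat\gamma).$$
When $t$ periods remain, it acts by a greedy rule $\mu_t$, that is, any rule satisfying
$$T_{\mu_t}\tilde J_{t-1}=T\tilde J_{t-1}.$$
The expected reward of this policy is given by $\hat J_0=0$ and $\hat J_t=T_{\mu_t}\hat J_{t-1}$. The functions $J_t$, $\tilde J_t$, and $\hat J_t$ all lie in $\mathcal B$.

**Theorem 1** *For all $h>0$ and $t\ge0$,*
$$\|J_t-\tilde J_t\|_\infty\le\frac{R_{\max}M}{(1-\beta)^2}\,h,\qquad\|J_t-\hat J_t\|_\infty\le\frac{2\beta R_{\max}M}{(1-\beta)^2}\,h.$$

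We postpone the proof to Section 3.4. Adding (1) to the second bound gives the performance guarantee.

**Corollary 1**
$$\|J^*-\hat J_{n(\epsilon)}\|_\infty\le\epsilon+\frac{2\beta R_{\max}M}{(1-\beta)^2}\,h.$$

Only a finite part of the grid has to be computed. Let $\Gamma_m=[0,m\zeta^*]^K$. If $\gamma\in\Gamma_m$, then $\gamma+\zeta_u$ and $\hat\gamma+\zeta_u$ lie in $\Gamma_{m+1}$. For $t\le n(\epsilon)$, step $t$ of the recursions can therefore be confined to $\Gamma_{2n(\epsilon)-t}$, and these restrictions are exactly the functions defined in [8]. Thus our bounds imply Theorem 1, Theorem 2, and Corollary 2 of [8]. The coefficient of $h$ there is larger by a factor of $1+\beta$ for the value error, and by a factor of $(1+\beta)/(1-\beta)$ for the policy's loss.

If $M=0$, the grid causes no error. Otherwise, the spacing $h=\epsilon(1-\beta)^2/(2\beta R_{\max}M)$ gives a $2\epsilon$-optimal policy, and the number of grid points in $\Gamma_{2n(\epsilon)}$ is at most
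$$\left(1+\frac{4\beta R_{\max}}{(1-\beta)^2}\cdot\frac{\zeta^*M\,n(\epsilon)}{\epsilon}\right)^K.$$
Suppressing $\beta$ and $R_{\max}$, we recover the count $O\left((\zeta^*M\frac1\epsilon\ln\frac1\epsilon)^K\right)$ of [8].

### 3.4 Proof of Theorem 1

*Proof:* Let $W_0=0$ and $W_t=T\tilde J_{t-1}$, so that $\tilde J_t(\gamma)=W_t(\hat\gamma)$. Put $\delta=R_{\max}Mh/(1-\beta)$.

Call $\gamma$ and $\gamma'$ *neighbors* if $\|\gamma-\gamma'\|_\infty\le h$. Adding $\zeta_u$ takes neighbors to neighbors. So does rounding, because $y\le y'+h$ implies $\lfloor y/h\rfloor\le\lfloor y'/h\rfloor+1$. We claim that
$$|W_t(\gamma)-W_t(\gamma')|\le\delta\qquad\text{for all neighbors }\gamma,\gamma'.\tag{2}$$
This is clear for $t=0$. If it holds for $t-1$, then $|\tilde J_{t-1}(\gamma+\zeta_u)-\tilde J_{t-1}(\gamma'+\zeta_u)|\le\delta$ for every $u$, since the two terms are values of $W_{t-1}$ at neighbors. Lemma 1 and the inequality $|\max_ub_u-\max_ub_u'|\le\max_u|b_u-b_u'|$ then give
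$$|W_t(\gamma)-W_t(\gamma')|\le R_{\max}Mh+\beta\delta=\delta,$$
which proves (2). Since $\gamma$ and $\hat\gamma$ are neighbors, it follows that $\|W_t-\tilde J_t\|_\infty\le\delta$.

Now let $V$ stand for either $J$ or $\hat J$. In both cases, $V_t$ and $W_t$ are obtained from $V_{t-1}$ and $\tilde J_{t-1}$ by one and the same operator: $T$ in the first case, and $T_{\mu_t}$ in the second. Lemma 1 with $\gamma=\gamma'$ therefore gives
$$\|V_t-W_t\|_\infty\le\beta\|V_{t-1}-\tilde J_{t-1}\|_\infty\le\beta\bigl(\|V_{t-1}-W_{t-1}\|_\infty+\delta\bigr).\tag{3}$$
As $V_0=W_0$, both $J_t$ and $\hat J_t$ lie within $\beta\delta/(1-\beta)$ of $W_t$. Hence
$$\|J_t-\tilde J_t\|_\infty\le\frac{\beta\delta}{1-\beta}+\delta=\frac{\delta}{1-\beta},\qquad\|J_t-\hat J_t\|_\infty\le\frac{2\beta\delta}{1-\beta}.\qquad∎$$

## 4 Dependence on the Parameters

### 4.1 Discount Factor

The exponent 2 on $1-\beta$ cannot be lowered in either bound of Theorem 1. To see this, write $\eta=1-\beta$, and take $K=1$, $\mathcal S=\{0,1\}$, a uniform prior, and $f_1(x)=e^{-x}$. There are two products, each with reward $R_{\max}=1$, and with $\zeta_0=0$ and $\zeta_1=\eta$. Let $h=4\eta$. Then $M=1-e^{-\eta}$, so $R_{\max}Mh\le4\eta^2$. It suffices to show that, for long horizons, both errors stay bounded away from zero as $\eta\to0$.

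Product 1 sells with probability $s(\gamma)=M/(1+e^\gamma)$, while product 0 never sells and merely wastes a period. Always offering product 1 is therefore optimal, and
$$J^*(0)=\frac{M}{2(\eta+\beta M)}=\frac14+O(\eta).$$
From a grid point $z$, both successor states round back to $z$. As $t\to\infty$, the value $\tilde J_t(z)$ thus tends to the solution $A(z)$ of $A=s(z)+\beta(1-s(z))A$, which satisfies $1/A(z)=\beta+\eta(1+e^z)/M$. This gives
$$A(0)=\frac13+O(\eta),\qquad A(0)-A(h)=\frac{4\eta}9+O(\eta^2).$$
In particular, the limiting value error at $0$ is $1/12+O(\eta)$.

Next consider the state $3\eta$. Since $s(3\eta)-s(h)=O(\eta^2)$,
$$\lim_{t\to\infty}\bigl(T_0\tilde J_t-T_1\tilde J_t\bigr)(3\eta)=\beta A(0)-A(h)+O(\eta^2)=\frac\eta9+O(\eta^2).$$
For each small $\eta$, there is then a $t_0$ such that $\mu_t(3\eta)=0$ for all $t>t_0$. Started at $0$, the greedy policy offers product 1 at most three times before the last $t_0$ periods. Hence $\hat J_t(0)\le3\eta+\beta^{t-t_0}$, and the loss for large $t$ is at least $1/4-O(\eta)$.

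### 4.2 Error Tolerance

Non-uniform resolution is a known way to save grid points [5, 7], and the proof above accommodates it directly. Start from the prior with horizon $n=n(\epsilon)$. For $t<n$, define $\tilde J_t$ using the spacing $h_t=(n-t)h$. The greedy policy needs $\tilde J_t$ only on $\Gamma_{n-t}$, which now contains at most $(1+\zeta^*/h)^K$ grid points.

Since $h_t\le h_{t-1}$, the induction for (2) shows that $W_t$ varies by at most $\delta_t$ between points within distance $h_t$, where $\delta_0=0$ and $\delta_t=R_{\max}Mh_t+\beta\delta_{t-1}$. Recursion (3) holds with $\delta_{t-1}$ in place of $\delta$. Using $\delta_{n-k}=R_{\max}Mh\sum_{r=k}^{n-1}r\beta^{r-k}$, we obtain
$$J_n(0)-\hat J_n(0)\le2\sum_{k=1}^n\beta^k\delta_{n-k}\le2R_{\max}Mh\sum_{r\ge1}r^2\beta^r=\frac{2\beta(1+\beta)R_{\max}M}{(1-\beta)^3}\,h.$$
The right side is exactly the bound in Theorem 2 of [8]. With $h$ proportional to $\epsilon$, this variant is $2\epsilon$-optimal from the prior and uses $O(\epsilon^{-K})$ grid points per period, with no logarithmic factor.

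## 5 Conclusion

We derived the error bounds of Rusmevichientong and Van Roy, with smaller constants, from the fact that translation and rounding both preserve neighbors. Apart from the one-step estimate of Lemma 1, the proof asks only that state updates do not increase distances in the maximum norm. It would be interesting to find other POMDPs whose beliefs admit low-dimensional coordinates with this property.
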